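\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C_{\G,\HH}}
\newcommand{\dG}{d_{\G}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sign}{sign}

\title{The optimal sample complexity of group-realizable multi-group learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of group-realizable multi-group learning is determined up to constant factors.
Empirical risk minimization over the group-realizable concepts is shown to meet its single-group error bound on all groups at once, for an arbitrary family of groups, and a majority vote of such minimizers is shown to be minimax optimal.
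An oracle-efficient learner with a fast rate is also given for group families of finite VC dimension.
\end{abstract}

\section{Introduction}

\emph{Multi-group learning} \citep{RY21} asks for a single classifier that competes with a benchmark class $\HH$ on every member of a family $\G$ of possibly overlapping subpopulations, or groups.
Under \emph{group-realizability}, the labels within each group are those of some benchmark classifier, which may change from group to group.
The learner should then, with probability $1-\delta$, achieve conditional error rate at most $\epsilon$ on every group of mass at least $\gamma$.

\citet{ADHL26} introduced the class $\CC$ of labelings that satisfy this assumption.
Their main theorem shows that empirical risk minimization (ERM) over $\CC$ succeeds with
\begin{equation}
  O\left(\frac{(d+\dG)\log(1/\gamma\epsilon)+\log(1/\delta)}{\gamma\epsilon}\right)
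  \label{eq:old}
\end{equation}
examples.
Here $d$ bounds the VC dimension of $\HH$ within each group, and $\dG$ bounds the VC dimension of $\G$.

In this work, we show that the term $\dG$ can be deleted from \eqref{eq:old}, with no change to the algorithm and no restriction on $\G$ (Theorem~\ref{thm:erm}).
We then show that the minimax sample complexity, for $\gamma\le1/2$ and for $\epsilon,\delta$ below absolute constants, is
\begin{equation}
  \Theta\left(\frac{d+\min\{d,\dG\}\log(1/\gamma\epsilon)+\log(1/\delta)}{\gamma\epsilon}\right).
  \label{eq:new}
\end{equation}
A majority vote of ERM classifiers attains it (Theorems~\ref{thm:vote} and~\ref{thm:lower}).
So the complexity of the groups matters only until $\dG$ reaches $d$, and from that point on, plain ERM is minimax optimal.

Two further results use improper learning.
Section~\ref{sec:computation} gives an oracle-efficient learner with sample complexity \eqref{eq:old}, as asked for by \citet{ADHL26}.
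Section~\ref{sec:improper} shows that, for countable families of groups, \eqref{eq:new} remains achievable when group-realizability holds only almost surely.

\subsection*{Relation to prior works}

\citet{TH22} obtained a fast rate under group-realizability for finite $\G$, with a dependence on $\log|\G|$, and \eqref{eq:old} extended this to VC families.
The closest work to ours is that of \citet{BDH26b}, who already proved a bound with no dependence on $\G$.
With $n$ examples, they show that ERM errs on mass $O(d\log^2(n)/n)$ in every group simultaneously.
They place the overhead relative to single-group learning between $\log n$ and $\log^2 n$.
For a group fixed before the sample is drawn, they place it between $1$ and $\log n$.
Our upper bounds of $O(d\log(n/d)/n)$ and $O(d/n)$ close both gaps.

An earlier preprint by the same authors \citep{BDH26a} states the rate $d/n$ for a fixed group, and the rate $O((d+\dG\log(n/d))/n)$ for all groups.
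The orientation lemma behind these rates (Lemma~2 in the March 2026 version) appears to be incompatible with Theorem~1 of \citet{BDH26b}.
We do not use it, and Theorem~\ref{thm:vote} recovers both rates up to constants by another route.
Even if all of these earlier bounds are granted, ours is smaller than their minimum by a factor of order $\log n$ once $\dG\ge d\log n$.
The necessity of a logarithm in the simultaneous guarantee is due to \citet{BDH26a,BDH26b}.
Our lower bound supplies the joint dependence on the five parameters in \eqref{eq:new}.

Our analysis of ERM is related to the net theorem of \citet{BCT25} for partial concept classes \citep{AHHM21}.
Lemma~\ref{lem:moment} can be read as a moment version of such a theorem, combined with the observation that the relevant partial class has dimension at most $d$ for every $\G$.
The majority vote we use is that of \citet{Han16}, and our improper learners use the leave-one-out technique of \citet{ACSZ23}.

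On the computational side, the Prepend algorithm of \citet{TH22} is oracle-efficient, but its guarantee under group-realizability scales as $1/\epsilon^2$.
\citet{Oko26} gives a near-optimal oracle-efficient learner for the agnostic setting, and shows that a linear dependence on $\dG$ is necessary there.
That work also obtains a fast group-realizable rate when each input lies in few groups and those groups can be listed.
Theorem~\ref{thm:oracle} needs no such condition, but it uses an oracle over $\G\times\HH$, whereas that result needs only an oracle over $\HH$.

\section{Setting}

Let $\G\subseteq2^{\X}$ and $\HH\subseteq\{-1,1\}^{\X}$ be non-empty.
We identify a group with its indicator function.

\begin{definition}[\citealp{ADHL26}]
\label{def:concepts}
A function $c\colon\X\to\{-1,1\}$ belongs to the class $\CC$ of \emph{group-realizable concepts} if its restriction to each $g\in\G$ is the restriction of some member of $\HH$.
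\end{definition}

The sample $S=((x_i,c^*(x_i)))_{i\in[n]}$ has inputs drawn independently from an unknown distribution $P$.
Except in Section~\ref{sec:improper}, the unknown target $c^*$ lies in $\CC$.
Write
\[
  \err_g(f):=P(\{x\in g: f(x)\ne c^*(x)\}),\qquad \err(f\mid g):=\err_g(f)/P(g).
\]
A learner \emph{succeeds} with parameters $(\gamma,\epsilon,\delta)$ if, for every $P$ and $c^*$, with probability at least $1-\delta$ its output $f$ has $\err(f\mid g)\le\epsilon$ for all $g\in\G$ with $P(g)\ge\gamma$.
For this it is enough that $\sup_g\err_g(f)\le\gamma\epsilon$.

Let $d_g$ be the VC dimension of $\HH$ restricted to $g$.
The integer $d\ge1$ denotes an upper bound on all $d_g$, and $\dG\in\{0,1,\dots,\infty\}$ denotes an upper bound on the VC dimension of $\G$.
The \emph{minimax sample complexity} is the least sample size at which some learner succeeds, for the worst pair $(\G,\HH)$ obeying these bounds.

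Logarithms are natural unless marked, $\Log z:=\max\{1,\log z\}$, and $C$ is an absolute constant that may change between occurrences.
Ties in votes and signs go to $+1$.
As usual, all functions and events below are assumed measurable, which is automatic for countable $\X$.

We use two standard facts about a set family of VC dimension at most $r$.
By Sauer's lemma, it has at most $\binom{m}{\le r}$ traces on $m$ points, and $\binom{m}{\le r}\le(em/r)^r$ for $1\le r\le m$.
By the packing bound of \citet{Hau95}, for any $P$ and $\rho\in(0,1]$ it has a \emph{$\rho$-cover} of size at most $(4e^2/\rho)^r$.
This is a subfamily that contains, for each member $g$, some $g'$ with $P(g\triangle g')\le\rho$.
For such a pair, every classifier $f$ satisfies
\begin{equation}
  \err_g(f)\le\err_{g'}(f)+\rho.
  \label{eq:cover}
\end{equation}

\section{Sample complexity}
\label{sec:sample}

\subsection{Empirical risk minimization}

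Our main result on ERM is the following.

\begin{theorem}
\label{thm:erm}
Let $\G$, $\HH$, $P$, and $c^*\in\CC$ be arbitrary, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, all $c\in\CC$ consistent with $S$ satisfy
\[
  \err_g(c)\le\frac{3\left(\log\binom{2n}{\le d_g}+\log(4/\delta)\right)}{n}
  \qquad\text{for all } g\in\G \text{ simultaneously}.
\]
\end{theorem}

\citet{ADHL26} prove this inequality, with $4$ in place of $3$, for one group fixed in advance.
To cover all groups, they add $\log\binom{2n}{\le\dG}$ inside the parentheses and replace $d_g$ by its supremum.
Theorem~\ref{thm:erm} therefore implies both parts of their theorem.
It follows from a moment bound.

\begin{lemma}
\label{lem:moment}
For an integer $r\ge1$, let $W_r(S)$ be the supremum of $\err_g(c)$ over all $c\in\CC$ consistent with $S$ and all $g\in\G$ with $d_g\le r$ (and zero if there is no such group).
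For every integer $k\ge1$,
\[
  \E\,W_r(S)^k\le\binom{n+k}{\le r}\bigg/\binom{n+k}{k}.
\]
\end{lemma}

\begin{proof}
For $z\in\X^{n+k}$, let $\mathcal M(z)$ be the family of sets $I\subseteq[n+k]$ for which there are $c\in\CC$ and $g\in\G$ with $d_g\le r$ such that
\[
  I=\{i: c(z_i)\ne c^*(z_i)\}
  \qquad\text{and}\qquad
  z_i\in g\ \text{ for all } i\in I.
\]
That is, we record the mistakes of a concept on $z$ only when all of them lie in one group.

We claim that $\mathcal M(z)$ has VC dimension at most $r$.
Suppose it shatters $J\subseteq[n+k]$.
Then some member of $\mathcal M(z)$ contains $J$, so the points $(z_j)_{j\in J}$ all lie in a single group $g_0$ with $d_{g_0}\le r$.
Shattering also implies that $\CC$ realizes all $2^{|J|}$ labelings of these points.
Every concept in $\CC$ agrees on $g_0$ with a member of $\HH$, so $\HH$ realizes these labelings too.
Hence $|J|\le r$, and Sauer's lemma gives $|\mathcal M(z)|\le\binom{n+k}{\le r}$.

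Now let $z$ consist of the inputs of $S$ followed by $k$ further independent draws from $P$, and let $I_0:=\{n+1,\dots,n+k\}$.
By exchangeability, $\Pr[I\in\mathcal M(z)]$ is the same for all sets $I$ of size $k$.
Summing over these sets gives
\[
  \binom{n+k}{k}\Pr[I_0\in\mathcal M(z)]\le\E|\mathcal M(z)|\le\binom{n+k}{\le r}.
\]
On the other hand, condition on $S$, and fix a consistent $c$ and a group $g$ with $d_g\le r$.
With probability $\err_g(c)^k$, all $k$ new points lie in $g$ and are misclassified by $c$.
Since $c$ makes no mistake on $S$, this event implies $I_0\in\mathcal M(z)$.
Taking the supremum over $c$ and $g$ gives $\Pr[I_0\in\mathcal M(z)\mid S]\ge W_r(S)^k$, and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $1\le r\le 2n$ and $B_r:=\binom{2n}{\le r}$, so that $B_r\ge2^r$.
For $1\le k\le n$, Markov's inequality, Lemma~\ref{lem:moment}, and $\binom{n+k}{k}\ge n^k/k!$ give
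\[
  \Pr[W_r(S)>k/n]\le B_r\,\frac{k!}{k^k}\le 2^{1-k}B_r.
\]
The final bound also holds for $k>n$, since $W_r(S)\le1$.
With $k_r:=\lceil\log_2(2B_r^2/\delta)\rceil$, it is at most $\delta/B_r\le2^{-r}\delta$.
So with probability at least $1-\delta$, for all these $r$,
\[
  nW_r(S)\le k_r\le\log_2(4B_r^2/\delta)\le3\bigl(\log B_r+\log(4/\delta)\bigr).
\]
This handles groups with $1\le d_g\le2n$.
If $d_g=0$, then all concepts agree on $g$ and the error is zero.
If $d_g>2n$, then the claimed bound exceeds $1$.
\end{proof}

The argument of \citet{ADHL26} counts the intersections of mistake sets with groups, and the number of these can grow with $\G$.
It uses only that $c$ is correct on the training examples inside $g$.
But $c$ is also correct on the training examples outside $g$.
This is what lets us count only the mistake sets that are contained in a group.

\subsection{An optimal learner}

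Fix any rule $A$ that maps a sample to a consistent member of $\CC$ whenever one exists.
Let $S_1,\dots,S_N$ be the subsamples of $S$ from Lemma~\ref{lem:hanneke} below, and let $\hat f$ be the majority vote of $A(S_1),\dots,A(S_N)$.
This learner needs none of the parameters $d,\dG,\gamma,\epsilon,\delta$.

\begin{theorem}
\label{thm:vote}
Let $\G$, $\HH$, $P$, and $c^*\in\CC$ be arbitrary, and let $\delta\in(0,1)$.
\begin{enumerate}
\item For each $g\in\G$, with probability at least $1-\delta$, $\err_g(\hat f)\le C(d_g+\log(1/\delta))/n$.
\item With probability at least $1-\delta$, for all integers $r\ge1$ and all $g\in\G$ with $d_g\le r$,
\begin{equation}
  \err_g(\hat f)\le C\,\frac{r+\min\{r,\dG\}\Log(n/r)+\log(1/\delta)}{n}.
  \label{eq:vote}
\end{equation}
\end{enumerate}
\end{theorem}

To obtain the upper bound in \eqref{eq:new}, take $r=d$ and $\alpha:=\gamma\epsilon$, and note that
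\[
  \min\{d,\dG\}\Log(n/d)\le\min\{d,\dG\}\Log(1/\alpha)+d\Log(n\alpha/d).
\]
Since $\Log(u)/u\to0$ as $u\to\infty$, the right-hand side of \eqref{eq:vote} is at most $\alpha$ once $n$ exceeds a large enough constant times the expression in \eqref{eq:new}.

\begin{lemma}[{\citealp[Theorem~2 and its proof]{Han16}}]
\label{lem:hanneke}
For each $n$, there is a list of subsamples $S_1,\dots,S_N$ of $S$, each given by at least $n/2$ distinct positions that depend only on $n$, with the following property.
Let $\mathcal F$ be a class of VC dimension at most $r$, where $r\ge1$, let the target lie in $\mathcal F$, and let $B$ be any rule that returns a consistent member of $\mathcal F$.
For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the majority vote of $B(S_1),\dots,B(S_N)$ has error rate at most $C(r+\log(1/\delta))/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
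For the first part, we may assume $1\le d_g<\infty$.
For $c\in\CC$, let $c^g$ equal $c$ on $g$ and $c^*$ elsewhere.
The class $\{c^g:c\in\CC\}$ contains $c^*$ and has VC dimension at most $d_g$.
On samples labeled by $c^*$, the rule $B(T):=A(T)^g$ returns a consistent member of this class.
(This rule appears only in the analysis, so it may depend on $c^*$.)
The majority vote of the $B(S_j)$ equals $\hat f$ on $g$ and $c^*$ elsewhere, so its error rate is $\err_g(\hat f)$.
Lemma~\ref{lem:hanneke} gives the claim.

For the second part, it suffices to treat one fixed $r\le n$.
Indeed, larger $r$ are trivial, and a union bound with $2^{-r}\delta$ in place of $\delta$ changes only the constant.
Let $\G_r:=\{g\in\G:d_g\le r\}$.

Suppose first that $\dG<r$.
Take an $(r/n)$-cover of $\G_r$ of size $M\le(4e^2n/r)^{\dG}$, and apply the first part to each of its members with failure probability $\delta/M$.
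Then \eqref{eq:cover} yields \eqref{eq:vote}.

Suppose now that $\dG\ge r$.
Let $k:=\lceil r\Log(n/r)+\log(1/\delta)\rceil$.
We may assume $k\le n$, as otherwise \eqref{eq:vote} is trivial.
Each $S_j$ is an i.i.d.\ sample of size between $n/2$ and $n$, so Lemma~\ref{lem:moment} gives
\[
  \E\,W_r(S_j)^k\le(2en/r)^r(2k/n)^k\le(2e^3k/n)^k.
\]
Wherever $\hat f$ errs, at least half of the voters err.
Therefore
\[
  \sup_{g\in\G_r}\err_g(\hat f)\le\frac2N\sum_{j=1}^NW_r(S_j).
\]
By Jensen's inequality, the $k$-th moment of the right-hand side is at most $(4e^3k/n)^k$.
So it exceeds $4e^4k/n$ with probability at most $e^{-k}\le\delta$.
\end{proof}

Theorems~\ref{thm:erm} and~\ref{thm:vote} use only one property of $\CC$: its restriction to $g$ has VC dimension at most $d_g$.
They therefore hold for any concept class containing the target, with $d_g$ defined from that class, which is the formulation of \citet{BDH26b}.
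One can also replace Lemma~\ref{lem:hanneke} by the recent theorem of \citet{RZ26}, and vote over just three concepts trained on disjoint thirds of $S$.

\subsection{A matching lower bound}

\begin{theorem}
\label{thm:lower}
Let $d\ge1$, $\dG\ge0$, $0<\gamma\le1/2$, $0<\epsilon\le1/128$, and $0<\delta\le1/8$.
There are classes $\HH$ and $\G$ on a finite domain, of VC dimensions at most $d$ and $\dG$ respectively, for which every (possibly randomized) learner that succeeds with parameters $(\gamma,\epsilon,\delta)$ has
\[
  n\ge\frac{d+\min\{d,\dG\}\log(1/\gamma\epsilon)+\log(1/\delta)}{C\gamma\epsilon}.
\]
This holds even if $P$ is known and every group has mass at least $\gamma$.
\end{theorem}

The first and last terms come from the classical arguments of \citet{EHKV89} and \citet{BEHW89}.
The middle term comes from coupon collecting.

\begin{proof}
Let $\alpha:=\gamma\epsilon\le1/256$.
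Given integers $1\le s\le m\le s/(16\alpha)$, let $\X:=\{a,b\}\cup[m]$.
The groups are the sets $\{a\}\cup T$ with $T\subseteq[m]$ and $|T|=s$.
The hypotheses are the functions that equal $-1$ on $\{a,b\}$ and equal $+1$ on at most $s$ points.
Both classes have VC dimension at most $s$, and $\G$ has VC dimension $0$ when $m=s$.
Every labeling of $[m]$, extended by $-1$ on $\{a,b\}$, lies in $\CC$.
We draw $c^*$ uniformly from these labelings.

Give mass $p:=8\alpha/s$ to each point of $[m]$, mass $\gamma$ to $a$, and the remainder to $b$.
This is possible because $mp\le1/2$.
Every group has mass $\gamma+8\alpha\in[\gamma,2\gamma)$.
If $f$ errs on at least $s/4$ points of $[m]$, then some group has $\err_g(f)\ge2\alpha$, and so $\err(f\mid g)>\epsilon$.

Let $Q$ be the number of points of $[m]$ missing from the sample.
Given the sample and the learner's randomness, the number of mistakes on these points is $\mathrm{Binomial}(Q,1/2)$.
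So the failure probability, averaged over $c^*$, is at least $\frac12\Pr[Q\ge s/2]$.
We use three choices of $(s,m)$.

\begin{enumerate}
\item Let $s=m=d$.
If $n\le d/(32\alpha)$, then the expected number of draws in $[m]$ is at most $d/4$.
By Markov's inequality, $\Pr[Q\ge d/2]\ge1/2$, and the failure probability is at least $1/4$.

\item Let $s=m=1$.
The failure probability is at least $\frac12(1-8\alpha)^n\ge\frac12e^{-16\alpha n}$.
This exceeds $\delta$ if $n<\log(1/(2\delta))/(16\alpha)$.

\item If $\dG\ge1$, let $s=\min\{d,\dG\}$ and $m=\lfloor s/(16\alpha)\rfloor\ge s/(32\alpha)$.
Suppose $n\le s\log(1/(128\alpha))/(16\alpha)$.
Then $\E Q=m(1-p)^n\ge me^{-2pn}\ge4s$.
Since $(1-2p)^n\le(1-p)^{2n}$, the events that two given points are missing are non-positively correlated, so $\operatorname{Var}Q\le\E Q$.
Chebyshev's inequality gives $\Pr[Q<s/2]\le64/(49\,\E Q)<1/2$, and the failure probability is at least $1/4$.
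\end{enumerate}

In the stated parameter range, $\log(1/(2\delta))\ge\frac23\log(1/\delta)$ and $\log(1/(128\alpha))\ge\frac18\log(1/\alpha)$.
The choice with the largest threshold for $n$ proves the theorem.
\end{proof}

\section{Computational complexity}
\label{sec:computation}

Finding a consistent member of $\CC$ is NP-hard in general \citep{ADHL26}.
We show that \eqref{eq:old} can nevertheless be reached with polynomially many calls to a \emph{pair oracle}.
Given points $u_i$ and weights $w_i(-1),w_i(+1)\in\mathbb R$, this oracle returns a pair $(g,h)\in\G\times\HH$ maximizing $\sum_ig(u_i)w_i(h(u_i))$.
It is a weighted form of the oracle used by Prepend, and a special case of the pair oracle of \citet{Oko26}.
We take the oracle to be deterministic, and assume that inputs can be sorted, for instance by their encodings.

\begin{theorem}
\label{thm:oracle}
Suppose $D:=d+\dG<\infty$.
There is a learner whose classifier $f$ satisfies, for every $P$, $c^*\in\CC$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
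\[
  \sup_{g\in\G}\err_g(f)\le C\,\frac{D\Log(n/D)+\log(1/\delta)}{n}.
\]
Computing $f(x)$ from $S$ and $x$ takes at most $n^3$ oracle calls and $\mathrm{poly}(n)$ other operations, including evaluations of the returned pairs.
\end{theorem}

Solving for $n$ as before gives \eqref{eq:old}.
The classifier is deterministic, and it calls the oracle at prediction time.

\paragraph{Leave-one-out bounds.}

The next lemma is the forward and reverse martingale argument of \citet{ACSZ23}.
We include the proof because our leave-one-out bound is random.
Adding a point to a multiset and removing one are written with $+$ and $-$.

\begin{lemma}
\label{lem:loo}
Fix $P$, any $c^*\colon\X\to\{-1,1\}$, and any function $q(U;x)\in[-1,1]$ of a finite multiset $U$ and a point $x$.
Draw $z_1,\dots,z_{2m}$ independently from $P$, and let $Z_t$ be the multiset of the first $t$ points.
Define
\[
  f(x):=\sign\sum_{t=m+1}^{2m}q(Z_{t-1};x),
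  \qquad
  L_{g,t}:=\sum_{i=1}^tg(z_i)\,\frac{1-c^*(z_i)\,q(Z_t-z_i;z_i)}2.
\]
For each $g$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \err_g(f)\le\frac{6\max_{m<t\le2m}L_{g,t}+8\log(1/\delta)}{m}.
\]
\end{lemma}

\begin{proof}
All sums below are over $m<t\le2m$.
Let $\xi_t:=g(z_t)(1-c^*(z_t)q(Z_{t-1};z_t))/2\in[0,1]$ and $\mu_t:=\E[\xi_t\mid z_1,\dots,z_{t-1}]$.
If $f$ errs at $x$, then the average of $(1-c^*(x)q(Z_{t-1};x))/2$ over $t$ is at least $1/2$.
Hence $\err_g(f)\le(2/m)\sum_t\mu_t$.

The $\sigma$-fields $\mathcal F_t:=\sigma(Z_t,z_{t+1},\dots,z_{2m})$ grow as $t$ decreases, and $\xi_t$ is $\mathcal F_{t-1}$-measurable.
Given $\mathcal F_t$, the point $z_t$ is uniform on the multiset $Z_t$, so $\E[\xi_t\mid\mathcal F_t]=L_{g,t}/t$.

Any $\xi\in[0,1]$ satisfies $\E e^{\lambda\xi}\le\exp((e^\lambda-1)\E\xi)$.
Apply this conditionally, with $\lambda=-1$ in increasing order of $t$, and with $\lambda=1$ in decreasing order.
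We get
\[
  \E\exp\Bigl((1-e^{-1})\sum_t\mu_t-\sum_t\xi_t\Bigr)\le1,
  \qquad
  \E\exp\Bigl(\sum_t\xi_t-(e-1)\sum_tL_{g,t}/t\Bigr)\le1.
\]
By Cauchy--Schwarz, the geometric mean of the two exponentials also has expectation at most $1$.
So with probability at least $1-\delta$,
\[
  (1-e^{-1})\sum_t\mu_t\le(e-1)\sum_tL_{g,t}/t+2\log(1/\delta).
\]
Since $\sum_t1/t\le1$, this gives $\sum_t\mu_t\le3\max_tL_{g,t}+4\log(1/\delta)$.
\end{proof}

\paragraph{The algorithm.}

Discard at most two examples so that $n=3m$.
Let $S_0$ be the first $m$ examples, and let $z_1,\dots,z_{2m}$ be the remaining inputs, whose labels are not used.
Let $V$ be the set of pairs $(g,h)$ such that $h$ is correct on all examples of $S_0$ that lie in $g$.
For a multiset $U$ with sorted elements $u_1,\dots,u_t$, and for $y\in[-1,1]^t$, define
\[
  \Phi_U(y):=\max_{(g,h)\in V}\ \sum_{i=1}^tg(u_i)\,\frac{1-y_ih(u_i)}2.
\]
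This convex function is the largest disagreement between the soft labeling $y$ and a pair in $V$.
One oracle call finds a maximizing pair: at each example of $S_0$, add weight $-(t+1)$ for the wrong label and weight $0$ for the correct one.
Pairs outside $V$ then have negative value, while $V$ is non-empty and its pairs have non-negative value.

Starting from $y=0$, repeat the following step $t^2$ times.
Find a maximizing pair $(g,h)$ at $y$, add $g(u_i)h(u_i)/t$ to each $y_i$, and clip to $[-1,1]$.
Let $y^U$ be the average of the $t^2$ vectors at which the oracle was called.
It depends only on $S_0$ and the multiset $U$, and copies of the same point receive the same value.
Let $q(U;x)$ be the value of $y^{U+x}$ at $x$, and output the classifier $f$ of Lemma~\ref{lem:loo}.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume $n\ge\max\{3,D\}$.
A prediction uses at most $m(2m)^2\le n^3$ oracle calls.

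The iteration is projected subgradient descent on $\Phi_U$ with step size $\eta=2/t$.
The subgradients $(-g(u_i)h(u_i)/2)_i$ have squared norm at most $t/4$, and $c^*|_U$ has squared distance $t$ from the starting point.
The standard bound for the average of $t^2$ iterates therefore gives
\begin{equation}
  \Phi_U(y^U)\le\Phi_U(c^*|_U)+\frac{t}{2\eta t^2}+\frac{\eta t}{8}=\Phi_U(c^*|_U)+\frac12.
  \label{eq:descent}
\end{equation}

Let $K$ be the maximum, over $(g,h)\in V$, of the number of $i\in[2m]$ with $z_i\in g$ and $h(z_i)\ne c^*(z_i)$.
Then $\Phi_{Z_t}(c^*|_{Z_t})\le K$ for every $t$.
For each group $g$, some $h_g\in\HH$ equals $c^*$ on $g$, and $(g,h_g)\in V$.
Moreover, the predictions $q(Z_t-z_i;z_i)$ for $i\in[t]$ are the coordinates of the single vector $y^{Z_t}$.
So by \eqref{eq:descent},
\begin{equation}
  L_{g,t}\le\Phi_{Z_t}(y^{Z_t})\le K+\tfrac12\qquad\text{for all $g$ and $t$}.
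  \label{eq:looK}
\end{equation}

To bound $K$, fix the $n$ inputs and put them in uniformly random order.
As in \citet{ADHL26}, the sets $g\cap\{h\ne c^*\}$ have at most $\Pi:=\binom{n}{\le\dG}\binom{n}{\le d}\le(en/D)^{2D}$ traces on these inputs.
A trace of size $k$ avoids the first $m$ positions with probability at most $(2/3)^k$.
Hence $K\le3\log(2\Pi/\delta)$ with probability at least $1-\delta/2$.

Finally, take a $(D/n)$-cover of $\G$ of size $M\le(4e^2n/D)^{\dG}$.
Conditionally on $S_0$, apply Lemma~\ref{lem:loo} to each member with failure probability $\delta/(2M)$.
Combining the result with \eqref{eq:looK}, the bound on $K$, and \eqref{eq:cover} proves the theorem.
\end{proof}

\section{Improper multi-group learning under almost-sure group-realizability}
\label{sec:improper}

Definition~\ref{def:concepts} constrains the target on all of $\X$.
A weaker assumption, used by \citet{TH22} and \citet{BDH26a}, is that for each $g\in\G$ some $h\in\HH$ has $\err_g(h)=0$.
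Under this assumption, $\CC$ may contain no concept consistent with the sample.
The minimax sample complexity is nevertheless the same.

\begin{theorem}
\label{thm:as}
Suppose that $\G$ or $\X$ is countable, and let $\alpha,\delta\in(0,1)$.
There is a learner that uses
\[
  O\left(\frac{d+\min\{d,\dG\}\Log(1/\alpha)+\log(1/\delta)}{\alpha}\right)
\]
examples and has the following guarantee.
For every $P$ and $c^*\colon\X\to\{-1,1\}$ satisfying the weaker assumption, its output $f$ has $\sup_{g\in\G}\err_g(f)\le\alpha$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
\emph{A base learner.}
For a finite multiset $Z$, let $\mathcal C_Z$ be the class of group-realizable concepts on the domain formed by the points of $Z$.
Fix a consistent rule for each such domain, with arbitrary output when no concept is consistent.
Given a labeled multiset $U$ of size $t-1\ge1$ and a point $x$, draw $t$ examples from $U$ uniformly with replacement.
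Run the learner of Theorem~\ref{thm:vote} on them with the class $\mathcal C_{U+x}$, and let $q(U;x)$ be the expected prediction at $x$.
The base learner outputs the classifier of Lemma~\ref{lem:loo} for this $q$.

By countability, $c^*|_{Z_t}\in\mathcal C_{Z_t}$ for all $t$ almost surely.
Fix such a $Z_t$, and train the learner of Theorem~\ref{thm:vote}, with class $\mathcal C_{Z_t}$, on $t$ uniform draws from $Z_t$.
Integrating the first part of that theorem shows that the expected number of misclassified indices $i\in[t]$ with $z_i\in g$ is at most $Cd$.
The draws miss a given index $i$ with probability $(1-1/t)^t\ge1/4$.
Conditionally on this event, they are distributed as in the definition of $q(Z_t-z_i;z_i)$.
Hence $L_{g,t}\le4Cd$.
By Lemma~\ref{lem:loo}, the base classifier $f_0$ trained on $2m$ examples satisfies
\begin{equation}
  \Pr\bigl[\err_g(f_0)>C(d+u)/m\bigr]\le e^{-u}\qquad\text{for each $g\in\G$ and $u>0$}.
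  \label{eq:base}
\end{equation}
If $\dG<d$, then a union bound over an $(\alpha/2)$-cover of $\G$, together with \eqref{eq:cover}, finishes the proof.

\emph{Removing the dependence on $\G$.}
Suppose $\dG\ge d$.
Let
\[
  R:=\lceil48\Log(1/\alpha)\rceil,\qquad j:=\lceil6+12\log(2/\delta)/R\rceil.
\]
By \eqref{eq:base}, $(\E\err_g(f_0)^j)^{1/j}\le C(d+j)/m$.
So some $m=O((d+j)/\alpha)$ ensures $\E\err_g(f_0)^j\le(\alpha/(32e))^j$ for every $g$.
Let $f$ be the majority vote of $R$ independent copies of $f_0$.
It uses $2mR=O((d\Log(1/\alpha)+\log(1/\delta))/\alpha)$ examples.

Call a tuple in $\X^{4j}$ \emph{hard} if, with probability more than $e^{-j}$, $f_0$ errs on at least $j$ of its coordinates.
Call it \emph{easy} otherwise.
This classification is not random.
Let $B$ be any subset of any group $g$ with $P(B)\ge\alpha$.
By Markov's inequality and a union bound over sets of $j$ coordinates, the hard tuples in $B^{4j}$ have $P^{4j}$-mass at most
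\[
  e^j\binom{4j}{j}\,\E[\err_g(f_0)^j]\,P(B)^{3j}\le2^{-j}\alpha^jP(B)^{3j}\le\tfrac12P(B)^{4j}.
\]
So for every such $B$, the easy tuples in $B^{4j}$ have mass at least $\alpha^{4j}/2$.

Let $Y$ be the mass of the easy tuples on which $f$ errs at every coordinate.
If $\err_g(f)>\alpha$ for some $g$, then taking $B=g\cap\{f\ne c^*\}$ shows that $Y\ge\alpha^{4j}/2$.

If $f$ errs at all coordinates of a tuple, then the copies make at least $2jR$ mistakes on it in total.
This forces at least $R/3$ copies to make at least $j$ mistakes each.
For an easy tuple, that has probability at most $2^Re^{-jR/3}\le e^{-jR/6}$, because $j\ge6$.
Thus $\E Y\le e^{-jR/6}$, and Markov's inequality gives
\[
  \Pr\Bigl[\sup_{g\in\G}\err_g(f)>\alpha\Bigr]\le2\alpha^{-4j}e^{-jR/6}\le2e^{-jR/12}\le\delta.
  \qedhere
\]
\end{proof}

\section{Discussion and future directions}

Under group-realizability, accuracy on all groups costs at most one logarithmic factor more than accuracy on a single group, however rich the family is.
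The cost in \eqref{eq:new} stops growing at $\dG=d$, whereas in the agnostic setting it keeps growing linearly with $\dG$ \citep{Oko26}.

The learners that attain \eqref{eq:new} here are not computationally efficient, and the learner of Theorem~\ref{thm:oracle} attains only \eqref{eq:old}.
The two bounds agree when $d$ and $\dG$ are of the same order.
We do not know whether a pair oracle suffices to attain \eqref{eq:new} in general, or even to attain some bound that is independent of $\G$.
It would also be useful to have a version of Theorem~\ref{thm:oracle} that calls the oracle only during training.

\end{document}
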